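# Fundamental Limits of Coded Caching: Coded Prefetching Beyond Small Caches for $N<K\le 2N-2$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a caching system with $N$ files and $K$ users, the best worst-case delivery rate under uncoded prefetching is piecewise linear in the cache size $M$, with corners at $M=Nt/K$. Coded prefetching is known to do better for small caches, and the inner bound of Zhang and Tian unifies two of the main constructions. We give an inner bound that contains theirs and also gains at large cache sizes. For $3\le N<K\le 2N-2$, it is strictly below the uncoded tradeoff between corners $t$ and $t+1$ when $t=K-N$, and when $1+3\log_2N\le t\le K-N$. For $K=2N-2$ this range ends at $M=N/2$, half of the library. When $\sqrt{20N}\le t\le K-N$, the new bound is also strictly below the convex hull of the Zhang–Tian, Gómez-Vilardebó and Lu–Liu–Kang–Li bounds. By a known converse, the condition $K\le 2N-2$ is necessary for a gain at $t=K-N$. For $(N,K)=(3,4)$ we obtain the new pair $(27/26,15/13)$. The gains are strict but small: the amount we guarantee decays exponentially in $t$.

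## 1 Introduction

A cache lets a network move traffic from busy periods to idle ones. Maddah-Ali and Niesen [1] showed that when several caches share a broadcast link, their contents can also be used to create coded multicast transmissions. In their model a server holds $N$ independent files of $F$ bits each. In the prefetching phase, each of $K$ users stores $MF$ bits computed from the files. In the delivery phase, each user requests one file, and the server broadcasts at most $RF$ bits from which every user must decode its request. A pair $(M,R)$ is *achievable* if it is a limit of pairs attained by codes that serve every demand vector. We write $R^*(M)$ for the least achievable rate.

Yu, Maddah-Ali and Avestimehr [2] determined the optimal rate $R_u(M)$ when caches hold uncoded bits. Storing combinations of different files can do better [4–8]. Zhang and Tian [7] connected the scheme of [2] with that of Tian and Chen [5] by partially decomposing the delivery transmissions, and obtained an inner bound containing both. Their bound gains over $R_u$ only where $R_u$ is steep. We show in Appendix A that it equals $R_u$ wherever the slope has magnitude at most one.

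Coded prefetching is known to help at large cache sizes if every file is guaranteed to be requested [9, 10]. Without that guarantee the gain can disappear, since the converse of [3] shows that uncoded prefetching is optimal for sufficiently large caches.

In this work we show that part of the gain survives for arbitrary demands when $N<K\le 2N-2$. We start from the operating points of Shao, Gómez-Vilardebó, Zhang and Tian [10] for the restricted system, and add a delivery strategy for the demands that omit a file. Those demands cost extra rate. On the same demands, however, the uncoded scheme of [2] uses less than its worst-case rate, and this saving pays for running the coded scheme on part of each file. The result is an inner bound that contains that of [7] and, for $K$ close to $2N$, improves on uncoded prefetching at cache sizes approaching half of the library. To our knowledge, no scheme valid for all demands was known to gain at cache sizes proportional to $N$ as $N$ grows.

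Section 2 collects the results and tools we need. Section 3 explains the idea through an example, and Section 4 states the new bound. Section 5 gives the code and proves it correct. Section 6 concludes, and the comparisons with earlier bounds are proved in the appendices.

## 2 Relevant Results and Preliminaries

Throughout, $3\le N<K$, and $\binom ab=0$ when $a<b$. Define
$$
\rho(K,t,\nu)=\frac{\binom K{t+1}-\binom{K-\nu}{t+1}}{\binom Kt}=\sum_{i=1}^{\nu}\frac{\binom{K-i}{t}}{\binom Kt}. \tag{1}
$$

### 2.1 Known Schemes with Uncoded Prefetching

For $0\le t\le K$, the scheme of [2] uses memory $M_t=Nt/K$. It serves a demand for $N^*$ distinct files at rate $\rho(K,t,N^*)$, so its worst-case rate is $R_t=\rho(K,t,N)$. The function $R_u$ is the piecewise linear interpolation of the corners $(M_t,R_t)$, and it is convex. We call the open interval $(M_t,M_{t+1})$ *segment $t$*, and denote the slope of $R_u$ on it by $-\sigma_t$.

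We use two results from [3].

- For $0<M\le N$, we have $R_u(M)\le (N-M)/M$ [3, (20)].
- If $K\ge 2N-1$, then $R^*=R_u$ on segment $K-N$. This is [3, Theorem 4] with $n=K-N+1$.

### 2.2 Known Schemes with Coded Prefetching

Let $\mathcal R_{\rm ZT}$ be the achievable region of [7, Theorem 1]. It contains the corners above and the pairs of [4, 5], and it is the closed convex hull of pairs attained by codes of the following form. Fix a parameter $t$, and let $U_k$ be the segments that user $k$ would store in the uncoded scheme. User $k$ stores linear combinations of $U_k$. After delivery, it recovers all of $U_k$ as well as its requested file.

Gómez-Vilardebó [6] achieves
$$
\left(\frac N{Kg},\ N-\frac{N(N+1)}{K(g+1)}\right),\qquad g=1,\dots,N. \tag{2}
$$
Lu, Liu, Kang and Li [8, Theorem 1] achieve
$$
\left(\rho(L,s,N),\ \frac{Ns}{L}\right),\qquad L=K(N-1)+1,\quad s=0,\dots,L. \tag{3}
$$
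They impose demand privacy, so their pairs are also achievable without it. A further point is known for $N=K=3$ [11], which is outside our range.

The closest work to ours is [10], which treats systems in which every file must be requested. The scheme of [9] is an earlier large-cache construction for such a system. Our prefetching strategy, and our delivery strategy when every file is requested, recast the scheme of [10], and we claim no new performance for those demands. Our contributions are the delivery strategy for the other demands, its combination with [2], and the consequences for $R^*$.

### 2.3 Exterior Products and Contractions

We describe the code with exterior powers. This notation is familiar from distributed storage [12], and it encodes the alternating signs used in [13] to run the delivery of [1] over non-binary fields.

Let $V$ have dimension $\ell$, so that $\Lambda^tV$ has dimension $\binom \ell t$. A linear functional $f$ on $V$ defines a contraction $\iota_f:\Lambda^tV\to\Lambda^{t-1}V$, which satisfies
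$$
\iota_f(u\wedge w)=f(u)\,w-u\wedge\iota_f w,\qquad u\in V. \tag{4}
$$
The following standard facts are verified by extending the given vectors to a basis.

**(E1)** If $f(v)=1$ and $V_0=\ker f$, then $\Lambda^tV=\Lambda^tV_0\oplus(v\wedge\Lambda^{t-1}V_0)$. The map $\iota_f$ vanishes on the first summand and is injective on the second.

**(E2)** If $u_1,\dots,u_\nu$ are linearly independent, then $\sum_i u_i\wedge\Lambda^tV$ has dimension $\binom \ell{t+1}-\binom{\ell-\nu}{t+1}$. The map $w\mapsto u_1\wedge\dots\wedge u_\nu\wedge w$ on $\Lambda^tV$ has rank $\binom{\ell-\nu}{t}$.

### 2.4 Demand Vectors

For a demand vector $\boldsymbol d=(d_1,\dots,d_K)$, let $I^{[n]}$ be the set of users requesting file $W_n$. Let $N^*$ be the number of files requested, and let $m=\max_n|I^{[n]}|$. Since $K>N$, we have $m\ge2$.

We call $\boldsymbol d$ *complete* if $N^*=N$. We call it *deficient* if $N^*<N$ and some file is requested by exactly one user.

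## 3 Unused Rate and a New Code Example

### 3.1 The Rate Left Unused by Incomplete Demands

By (1), every demand that is not complete costs the uncoded scheme at most $R_t-\delta_t$, where
$$
\delta_t=\binom{K-N}{t}\Big/\binom Kt. \tag{5}
$$
This quantity is positive exactly when $t\le K-N$. Suppose a second code beats $R_u$ on complete demands but is worse on the others. If we use it on a small enough portion of each file, the unused rate absorbs its loss and its gain remains. The size of the portion depends on how cheaply the second code serves incomplete demands.

### 3.2 A New Code for $(N,K)=(3,4)$

We work over $\mathbb F_3$ with files $A,B,C$. Each file has twelve blocks of three symbols. A block of $A$ is written as $(A_1,A_2,A_3,A_4)$ with $A_1+A_2+A_3+A_4=0$, so any three coordinates determine it. The same notation is used for $B$ and $C$.

User $k$ stores $A_k,B_k,C_k$ in every block. Each user also *owns* three blocks, in which it stores two more symbols so that it knows $A+B+C$. The memory is $(36+6)/36=7/6$. By symmetry, four demands need to be checked.

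- **Demand $(A,A,B,C)$.** In a block owned by user 1, the server sends
$$A_3+B_2,\qquad A_4+C_2,\qquad C_3-B_4.$$
Users 2, 3 and 4 each learn two new coordinates of their files. For user 1, the first symbol plus the second is $(B+C-A)_2-A_1$, and the third minus the first is $(B+C-A)_3+B_1$. It therefore learns $B+C-A$, and obtains $A$ from its stored sum. In a block owned by user 3, the server sends
$$A_2-A_1,\qquad A_4+C_1,\qquad A_4+C_2. \tag{6}$$
Users 1, 2 and 4 decode directly. The first symbol plus the second is $(A+C)_1-A_3$, and the third minus the first is $(A+C)_2-A_3$. Thus user 3 learns $A+C$, and hence $B$. The other two owners are symmetric, and the rate is $1$.

- **Demand $(A,A,B,B)$.** The symbols $A_1+A_2$, $A_3-B_1$ and $A_3+B_2$ serve all four users. The rate is $1$.

- **Demand $(A,A,A,C)$.** The symbols in (6) serve users 1, 2 and 4, while user 3 still lacks one symbol, $A_1$. Take the blocks three at a time, and let users 1, 2 and 3 each be the unserved user once. Then send the sum of the three missing symbols. Each of these users has decoded two of the summands, so it obtains the third. The rate is $10/9$.

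- **Demand $(A,A,A,A)$.** Sending $A$ has rate $1$.

The uncoded scheme with $t=1$ has memory $3/4$. Its rate is $3/2$ for complete demands and at most $5/4$ for the others. Use the code above on $9/13$ of each file and the uncoded scheme on the rest. The worst-case rates for the two kinds of demand are
$$
\tfrac9{13}\cdot1+\tfrac4{13}\cdot\tfrac32=\tfrac{15}{13}
\qquad\text{and}\qquad
\tfrac9{13}\cdot\tfrac{10}9+\tfrac4{13}\cdot\tfrac54=\tfrac{15}{13}.
$$
Hence $(M,R)=(27/26,15/13)$ is achievable.

Appendix B shows that $\mathcal R_{\rm ZT}$, (2) and (3) all satisfy $8M+7R\ge 33/2$. At $M=27/26$ this gives $R\ge 213/182$, whereas the new rate is $210/182$.

## 4 A New Inner Bound to the Optimal Memory-Rate Tradeoff

### 4.1 The Region

For $1\le t\le K-2$, define
$$
\hat M_t=\frac{Nt}{K-1}+\frac{K-1-t}{K(K-1)}, \tag{7}
$$
$$
\hat R_t(\boldsymbol d)=\rho(K-1,t,N^*)+
\begin{cases}
\dfrac{\binom{K-2}{t}-\binom{K-1-N^*}{t}}{m\binom{K-1}{t}}, & \boldsymbol d\text{ deficient},\\[2mm]
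0,&\text{otherwise}.
\end{cases} \tag{8}
$$
Let $\mathcal R_0$ be the set of pairs $(M,R)$ for which there are nonnegative weights $\alpha_0,\dots,\alpha_K$ and $\beta_1,\dots,\beta_{K-2}$, with total sum one, such that
$$
\sum_t\alpha_tM_t+\sum_t\beta_t\hat M_t\le M,\qquad
\sum_t\alpha_t\,\rho(K,t,N^*)+\sum_t\beta_t\hat R_t(\boldsymbol d)\le R\quad\text{for all }\boldsymbol d. \tag{9}
$$
Let $\mathcal R$ be the closed convex hull of $\mathcal R_0\cup\mathcal R_{\rm ZT}$. Like $\mathcal R_{\rm ZT}$, it can be computed by linear programming.

**Theorem 1.** For $3\le N<K$, every pair in $\mathcal R$ is achievable.

The proof is in Section 5. Keeping two weights gives pairs in closed form. Put
$$
\hat R_t=\rho(K-1,t,N),\qquad
\eta_t=\frac{\binom{K-2}{t}-\binom{K-N}{t}}{\left\lceil\frac{K-1}{N-2}\right\rceil\binom{K-1}{t}},\qquad
\lambda_t=\frac{\delta_t}{\delta_t+\eta_t}.
$$

**Corollary 1.** For $3\le N<K$ and $1\le t\le K-N$, the region $\mathcal R$ contains the pair
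$$
(1-\lambda_t)(M_t,R_t)+\lambda_t(\hat M_t,\hat R_t). \tag{10}
$$

*Proof.* Take $\alpha_t=1-\lambda_t$ and $\beta_t=\lambda_t$. Complete demands meet (9) with equality.

In a deficient demand, some $K-1$ users request at most $N-2$ files, so $m\ge\lceil (K-1)/(N-2)\rceil$. Hence every incomplete demand has $\hat R_t(\boldsymbol d)\le\hat R_t+\eta_t$. It also has $\rho(K,t,N^*)\le R_t-\delta_t$. Since $(1-\lambda_t)\delta_t=\lambda_t\eta_t$, it satisfies (9). ∎

### 4.2 Strict Improvement

**Theorem 2.** Let $3\le N<K\le 2N-2$, and suppose that $t=K-N$ or $1+3\log_2N\le t\le K-N$.

(a) The quantity
$$
G_t=\frac{(K-1-t)(2N-K-1)}{N(K-1)(t+1)(t+2)}-\frac{\binom{K-N}{t+1}}{\binom Kt}
$$
is positive, and the pair (10) lies at least $\lambda_tG_t$ below $R_u$. The lower boundary of $\mathcal R$ is strictly below $R_u$ throughout segment $t$.

(b) If $\sigma_t\le1$, then throughout segment $t$ this boundary is strictly below the convex hull of $\mathcal R_{\rm ZT}$ and the pairs (2). If $\sigma_t\le1/5$, the same holds with the pairs (3) included in the hull.

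The hypothesis on $t$ and the condition $\sigma_t\le 1/5$ both hold whenever $\sqrt{20N}\le t\le K-N$.

**Corollary 2.** Let $3\le N<K$.

(a) Uncoded prefetching is optimal on segment $K-N$ if and only if $K\ge 2N-1$.

(b) If $K\le 2N-2$ and $N\ge2^{24}$, then $R^*(M)<R_u(M)$ for every $M\in(0,N(K-N+1)/K)$ that is not a multiple of $N/K$.

Theorem 2 is proved in Appendix A and Corollary 2 in Appendix C. In Corollary 2(b), the first $O(\log N)$ segments are covered by the known pairs (3), and the remaining ones by Theorem 2.

As an illustration, take $K=2N-2$ and $t=N-2$. This segment ends at $M=N/2$, and
$$
G_t=\frac1{N^2(2N-3)},\qquad \delta_t=\binom{2N-2}{N-2}^{-1},\qquad \sigma_t=\frac{2(2N-1)}{N^2}.
$$
For $N=3$, the pair (10) is the one found in Section 3. For $N\ge4$ we have $\sigma_t\le1$. Thus $\mathcal R$ strictly contains $\mathcal R_{\rm ZT}$ for every $N\ge3$ with $K=2N-2$. For $(N,K)=(4,6)$, the new pair is $(151/105,26/21)$, which is $1/280$ below the boundary of $\mathcal R_{\rm ZT}$.

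## 5 The New Coding Scheme

We construct a code with memory $\hat M_t$ that serves each demand $\boldsymbol d$ at rate at most $\hat R_t(\boldsymbol d)$.

### 5.1 The Prefetching Strategy

Let $\mathbb F$ be any finite field with at least three elements. Put
$$
V=\Big\{v\in\mathbb F^K:\sum_k v_k=0\Big\},\qquad V_k=\{v\in V:v_k=0\}.
$$
These spaces have dimensions $K-1$ and $K-2$. Let $\iota_k$ be contraction by the functional $v\mapsto v_k$.

Each file consists of $K!$ blocks, each an element of $\Lambda^tV$. Every block index is assigned to one user, its *owner*, and all users own equally many. We suppress the block index and write $W_n$ for a block of file $n$.

In every block, user $k$ stores $\iota_kW_n$ for all $n$. By (E1), this takes $\binom{K-2}{t-1}$ symbols per file. In each block that it owns, it also stores the component of $\sum_nW_n$ in $\Lambda^tV_k$, for a fixed decomposition as in (E1). This takes $\binom{K-2}{t}$ more symbols, and the owner then knows all of $\sum_nW_n$.

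A block has $\binom{K-1}{t}$ symbols and each user owns a fraction $1/K$ of the blocks. The memory is therefore (7).

### 5.2 The Delivery Strategy

In each block, the server chooses a vector $u_n=(u_{n,1},\dots,u_{n,K})\in V$ for every requested file $n$, and sends
$$
X=\sum_n u_n\wedge W_n. \tag{11}
$$
The vectors depend only on the demand and the block index. The server describes $X$ by its coordinates in $\sum_nu_n\wedge\Lambda^tV$. By (E2), this has rate at most $\rho(K-1,t,N^*)$. The saving over sending all of $X$ corresponds to the redundancy removal of [2].

To choose the vectors, we use the following fact. Every nonzero element of $\mathbb F$ is a sum of $j$ nonzero elements for each $j\ge1$, and so is zero for each $j\ge2$. Indeed, for a target $y$ and $j\ge2$, choose a first term outside $\{0,y\}$ and use induction.

**Case 1: $\boldsymbol d$ is complete.** Let $s$ be the owner of the block.

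- For $n\ne d_s$, choose $u_n$ with support exactly $I^{[n]}\cup\{s\}$ and with $u_{n,s}=1$.
- If $s$ is the only user requesting $d_s$, put $u_{d_s}=0$.
- Otherwise, choose $u_{d_s}$ with support exactly $I^{[d_s]}$ and with $u_{d_s,s}\notin\{0,1\}$.

**Case 2: $\boldsymbol d$ is neither complete nor deficient.** Every requested file has at least two users. Choose $u_n$ with support exactly $I^{[n]}$.

**Case 3: $\boldsymbol d$ is deficient.** Let $n_1$ be a file requested by $m$ users. Divide the blocks into groups of $m$, and index the blocks of each group by the users $a\in I^{[n_1]}$. In block $a$, choose the vectors as follows.

- If $|I^{[n]}|\ge2$, choose $u_n$ with support exactly $I^{[n]}$.
- If $I^{[n]}=\{k\}$, put $u_n=e_k-e_a$, where $e_k$ is the $k$-th unit vector.

For each group, the server also sends
$$
Y=\sum_{a\in I^{[n_1]}}T_a\big(W_{n_1}^{(a)}\big). \tag{12}
$$
Here $W_{n_1}^{(a)}$ is block $a$ of file $n_1$, and $T_a$ is the linear map given by Lemma 2 below. It takes values in $\mathbb F^E$, where $E=\binom{K-2}{t}-\binom{K-1-N^*}{t}$. Sending $E$ symbols for every $m$ blocks gives the second term of (8).

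### 5.3 Two Auxiliary Lemmas

**Lemma 1.** In every block, user $k$ can compute $\sum_n u_{n,k}W_n$.

*Proof.* By (4), this sum equals $\iota_kX+\sum_nu_n\wedge\iota_kW_n$. The user receives $X$ and stores every $\iota_kW_n$. ∎

**Lemma 2.** In block $a$ of Case 3, there is a linear map $T_a:\Lambda^tV\to\mathbb F^E$ such that $X$, $T_a(W_{n_1})$ and the cache of user $a$ together determine $W_{n_1}$.

*Proof.* The $N^*$ vectors $u_n$ are linearly independent. Indeed, each set $I^{[n]}\setminus\{a\}$ is nonempty, and $u_n$ is the only vector with nonzero entries on it.

Choose a file $n_0$ requested by exactly one user, and put $v=-u_{n_0}$, so that $v_a=1$. Write
$$
u_n=u_{n,a}v+u_n',\qquad u_n'\in V_a.
$$
Then $u'_{n_0}=0$, and the other $N^*-1$ vectors $u'_n$ are linearly independent. Let $\omega$ be their exterior product, and put
$$
\mathcal N=\{w\in\Lambda^tV_a:\ \omega\wedge w=0\}.
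$$
By (E2) applied to $V_a$, the space $\mathcal N$ has dimension $E$. Let $T_a$ be any linear map to $\mathbb F^E$ that is injective on $\mathcal N$.

Suppose two choices of the files give the same $X$, the same $T_a(W_{n_1})$ and the same cache at user $a$. Let $(w_n)$ be their difference. Since $\iota_aw_n=0$, (E1) gives $w_n\in\Lambda^tV_a$. Moreover,
$$
0=\sum_nu_n\wedge w_n=v\wedge\sum_nu_{n,a}w_n+\sum_{n\ne n_0}u'_n\wedge w_n.
$$
The two terms on the right lie in different summands of (E1), so the last sum is zero. Multiply it by the product of the $u'_n$ with $n\notin\{n_0,n_1\}$. Only one term survives, and we obtain $\omega\wedge w_{n_1}=0$. Thus $w_{n_1}\in\mathcal N$ and $T_a(w_{n_1})=0$, which forces $w_{n_1}=0$. ∎

### 5.4 The Correctness of the Coding Scheme

**Proposition 1.** For every demand vector, each user recovers its requested file.

*Proof.* Consider a block and a user $k$ other than $s$ in Case 1, and other than $a$ in Case 3. Then $u_{n,k}\neq0$ exactly when $n=d_k$, so Lemma 1 gives $W_{d_k}$.

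In Case 1, Lemma 1 gives the owner $s$ the combination
$$
\sum_nW_n-(1-u_{d_s,s})W_{d_s}.
$$
The owner knows $\sum_nW_n$, and $u_{d_s,s}\ne1$. It therefore obtains $W_{d_s}$.

In Case 3, user $a$ has already decoded the other $m-1$ blocks of its file in the group. It subtracts their contributions from (12) and obtains $T_a(W^{(a)}_{n_1})$. Lemma 2 then gives the remaining block. ∎

*Proof of Theorem 1.* Given weights satisfying (9), divide every file into portions of those relative sizes. Use the scheme of [2] with parameter $t$ on the portion $\alpha_t$, and the code above on the portion $\beta_t$. The memories add, and for each demand the rates add. Irrational weights are approximated by rational ones. Thus $\mathcal R_0$ is achievable. The region $\mathcal R_{\rm ZT}$ is achievable by [7], and the achievable region is closed and convex. ∎

## 6 Conclusion

For $3\le N<K\le 2N-2$, the rate that uncoded prefetching leaves unused on incomplete demands can pay for a code designed for complete demands. This enlarges the inner bound of [7]. For $K=2N-2$, it shows that uncoded prefetching is suboptimal at cache sizes arbitrarily close to half of the library. On segment $K-N$, the question of whether coded prefetching helps is now settled for all $3\le N<K$.

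The improvement is mainly qualitative. In our range $\delta_t\le2^{-t}$, so the guaranteed gain decays exponentially in $t$, and we do not know whether this decay is unavoidable. We do not claim that the new pairs are optimal, and Theorem 2 says nothing about the corners themselves. It also remains open whether, for $K=2N-2$, uncoded prefetching is optimal for all $M\ge N/2$.

## Appendix A: Proof of Theorem 2

Put $h=K-N$, $q=(K-1-t)/(K-1)$ and $D_t=\binom h{t+1}/\binom Kt$. Then
$$
R_t=\frac{K-t}{t+1}-D_t,\qquad 0\le D_{t+1}\le D_t.
$$

**Part (a).** By (7), $\hat M_t=\theta M_t+(1-\theta)M_{t+1}$ with $\theta=q(N-1)/N\in(0,1)$. Also $\hat R_t\le(K-1-t)/(t+1)$. Hence
$$
\begin{aligned}
R_u(\hat M_t)-\hat R_t
&\ge\frac{K-1-t}{t+2}+\frac{\theta(K+1)}{(t+1)(t+2)}-D_t-\frac{K-1-t}{t+1}\\
&=\frac{q\,[(N-1)(K+1)-N(K-1)]}{N(t+1)(t+2)}-D_t=G_t.
\end{aligned}
$$
Since $R_u$ is linear on the segment, the pair (10) lies at least $\lambda_tG_t$ below it.

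If $t=h$, then $D_t=0$, and $G_t>0$ because $K\le2N-2$. In general, $q\ge(N-1)/(K-1)>1/2$ and $t+2\le N$. Since $h<N$ and $h<K/2$,
$$
(t+1)D_t\le h\,(h/K)^t<N2^{-t}.
$$
Therefore $(t+1)G_t>1/(2N^2)-N2^{-t}$. The right side is nonnegative when $t\ge1+3\log_2N$.

Finally, $\mathcal R$ is convex and contains both corners of the segment. A strict gain at one interior point thus gives a strict gain at every interior point.

**Part (b).** Let $\sigma=\sigma_t$, and let
$$
\varphi=R_t+\sigma M_t=\min_M\big(R_u(M)+\sigma M\big).
$$
It suffices to show that every earlier pair satisfies $R+\sigma M\ge\varphi$.

*The region $\mathcal R_{\rm ZT}$, for $\sigma\le1$.* Take a code of [7] with parameter $\tau$ and a complete demand, relabelled so that $d_i=i$ for $i\le N$. Let $X$ now denote the whole transmission, and let $W_i$ denote a whole file. User $i$ can decode $W_i$ from $(X,U_i)$, so
$$
H(X\mid U_{\le i},W_{<i})\ge H(W_i\mid U_{\le i},W_{<i})+H(X\mid U_{\le i+1},W_{\le i}).
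$$
The first term on the right is $F\binom{K-i}{\tau}/\binom K\tau$. Summing over $i\le N$, as in the converse of [2], gives $H(X\mid U_1)\ge R_\tau F$. In particular, $R\ge R_\tau$.

User 1 also recovers $U_1$ from its cache and $X$. Hence
$$
(M+R)F\ge H(U_1,X)\ge(M_\tau+R_\tau)F. \tag{13}
$$
It follows that
$$
R+\sigma M=(1-\sigma)R+\sigma(M+R)\ge R_\tau+\sigma M_\tau\ge\varphi.
$$

*The pairs (2), for $\sigma\le1$.* The pair with $g=1$ is $(M_1,R_1)$. Passing to $g\ge2$ lowers $M$ by $N(g-1)/(Kg)$. It raises $R$ by that amount times $(N+1)g/(2(g+1))$, and this factor is at least one.

*The pairs (3), for $\sigma\le1/5$.* Put $y=\sqrt{\sigma N}$. By convexity of $R_u$, and since $h+1\le K/2$,
$$
y^2\ge N\sigma_h=\frac{K(K+1)}{(h+1)(h+2)}\ge\frac{4(K+1)}{K+2}\ge3.
$$
Applying $R_u(M)\le(N-M)/M$ at $M=N/y$ gives $\varphi\le2y-1$.

For a pair $(M,R)$ in (3), put $x=N(s+1)/L$ and $\psi(x)=(1-e^{-x})/x$. Since $L\ge N^2$, we have $x-1/N\le R\le x$. Also $\binom{L-N}{s+1}\le e^{-x}\binom L{s+1}$, so (1) gives $M\ge(N-R)\psi(x)$. Using $R\psi(x)\le1$ and $1/N\le\sigma/3$, we obtain
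$$
R+\sigma M\ge x+y^2\psi(x)-\tfrac43\sigma\ge x+y^2\psi(x)-\tfrac4{15}. \tag{14}
$$
We now use $e^x\ge1+x+x^2/2+x^3/6$ and the inequality of arithmetic and geometric means.

- If $x\ge3/2$, then $e^x\ge1+2x$. Hence $\psi(x)\ge1/(x+\frac12)$ and $x+y^2\psi(x)\ge2y-\frac12$.
- If $x\le3/2$, then $(3-x)e^x\ge3+2x$. Hence $\psi(x)\ge1/(1+\frac23x)$ and $x+y^2\psi(x)\ge\sqrt6\,y-\frac32$. For $y\ge\sqrt3$, this exceeds $2y-1+0.27$.

In both cases, (14) gives $R+\sigma M\ge2y-1\ge\varphi$.

For the last assertion of the theorem, note that
$$
\sigma_t\le\frac{K(K+1)}{N(t+1)(t+2)}<\frac{4N}{t^2},
$$
and that $\sqrt{20N}\ge1+3\log_2N$ for all $N\ge3$. ∎

## Appendix B: The Earlier Bounds for $(N,K)=(3,4)$

We show that $\mathcal R_{\rm ZT}$ satisfies $8M+7R\ge33/2$. For the parameters $\tau=0,3,4$, inequality (13) gives $M+R\ge5/2$, which is enough.

For $\tau=1,2$, consider the demand $(A,A,B,C)$ and any decomposition pattern of [7]. Let $\Delta$ be the number of transmissions it adds to the undecomposed delivery. Let $S$ be the number of cached symbols it saves, summed over the four users. The formulas in [7, Section 4] give the following values, which add across transmission types.

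| $\tau$ | Transmission type | $(\Delta,S)$ for the nontrivial decompositions |
|---|---|---|
| 1 | $(1,1,0)$ or $(1,0,1)$ | $(1,3)$ |
| 1 | $(0,1,1)$ | $(1,2)$ |
| 2 | $(2,1,0)$ or $(2,0,1)$ | $(1,3)$ |
| 2 | $(1,1,1)$ | $(1,4),\ (2,6),\ (2,6),\ (3,10)$ |

The special uncoded pattern of [7] has $(\Delta,S)=(6,12)$ for $\tau=1$, and $(8,24)$ for $\tau=2$.

For $\tau=1$, every pattern has $S\le3\Delta$, and so does every average of patterns. Since $4M\ge3-S/4$ and $4R\ge6+\Delta$,
$$
4(8M+7R)\ge66-2S+7\Delta\ge66.
$$
For $\tau=2$, every pattern has $S\le4\Delta$ and $S\le3\Delta+1$. Since $6M\ge9-S/4$ and $6R\ge4+\Delta$,
$$
6(8M+7R)\ge100-2S+7\Delta\ge99.
$$
The three pairs in (2) give $8M+7R=33/2$, $17$ and $71/4$. Among the ten pairs in (3), the smallest value occurs at $s=5$ and exceeds $16.9$. ∎

## Appendix C: Proof of Corollary 2

Part (a) follows from Theorems 1 and 2 when $K\le2N-2$, and from the converse quoted in Section 2.1 when $K\ge2N-1$.

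For part (b), Theorem 2 leaves only the segments with $t<1+3\log_2N$. Taking $s=\lceil L/(1+M)\rceil$ in (3), and using $\rho(L,s,N)\le(L-s)/s\le M$, gives
$$
R^*(M)\le\frac N{1+M}+1. \tag{15}
$$

Next we bound the corners from below. Let $q_i=\binom{K-i}t/\binom Kt$, so that $q_{i+1}=q_i\,(1-t/(K-i))$. For $0\le i<N$, the inequality $(N-i)/(K-i)\le N/K$ gives
$$
(N-i)q_i-(N-i-1)q_{i+1}\le q_{i+1}+M_tq_i.
$$
Summing over $i$ yields $N\le R_t+M_t(1+R_t)$. Thus every corner satisfies $1+R_t\ge(N+1)/(1+M_t)$.

Let $M$ be the midpoint of segment $t$, and let $w=N/(2K)>1/4$ be half its length. Then
$$
1+R_u(M)\ge\frac{(N+1)(1+M)}{(1+M)^2-w^2}\ge\frac N{1+M}+\frac{N}{16(t+2)^3},
$$
where we used $1+M\le t+2$. Together with (15), this gives
$$
R_u(M)-R^*(M)\ge\frac N{16(t+2)^3}-2.
$$
The right side is positive for $t<1+3\log_2N$ and $N\ge2^{24}$. Convexity of $R^*$ extends the strict inequality to the whole segment. ∎
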